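# Block-sparse transformers, parallel lookup, and noisy recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-sparse attention compresses each block of $B$ tokens into a short summary and lets a query open only the blocks whose summaries score highest. With one layer, retrieval forces the summaries to grow linearly in $B$. We determine whether depth removes this cost. For exact cues it does: $O(\log B)$ layers retrieve from $N$ tokens using $O(\log N)$ summary bits per block. For cues with any constant rate of noise it does not: a model of polylogarithmic size needs $\Omega(B\log N)$ summary bits per block at every depth up to order $\log N/\log\log N$. This lower bound is unconditional and tight.

## 1 Introduction

Long-context language models increasingly use *block-sparse* attention (Tang et al., 2024; Lu et al., 2025; Yuan et al., 2025). The context is cut into blocks, each block is represented by a summary, and a query attends only to the few blocks that look most relevant. A more expensive alternative scores every token separately (DeepSeek-AI, 2025). In experiments, token-level selection retrieves better under the same attention budget (Wei et al., 2026). Is this gap a limit on what block-sparse models can represent?

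For one layer it is, since a short summary cannot advertise every token in its block (Ye et al., 2026). To our knowledge the question has remained open for deeper models, and the one-layer argument does not extend to them. A deep model can move tokens between blocks, build a search structure in its activations, and choose which block to open based on what it has already read.

We approach the question through the correspondence of Sanford, Hsu, and Telgarsky (2024) between attention layers and rounds of *Massively Parallel Computation* (MPC). A block-sparse layer is also a round of a parallel machine. Its processors can read any *address*, but only one processor per block can be found by its *content*. We show that pointer doubling compensates for this shortage when contents must match exactly, and that no shallow computation compensates for it when they match approximately.

### 1.1 Our results

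1. Block-sparse transformers simulate MPC with a depth overhead that is logarithmic in the block size and the local memory, and independent of the context length (Section 3).
2. There is a retrieval task that one head of token-level attention solves, but for which deep block-sparse transformers cannot compress their keys by more than a constant factor (Section 4).

Both results can be seen on one task. The context holds $N$ random key–value pairs, and the last token is a cue for one of the keys. Let $w$ be the number of summary bits per block, totalled over all heads and layers. For models of polylogarithmic size, we obtain the following bounds on the $w$ needed.

| Cue | One layer | More layers |
|---|---|---|
| Exact | $\Theta(B\log N)$ | $O(\log N)$ at depth $O(\log B)$ (Theorem 3.4) |
| Noisy | $\Theta(B\log N)$ | $\Theta(B\log N)$ up to depth $c\log N/\log\log N$ (Theorem 4.1) |

The constructions use mean-pooled summaries and open one block per head. The lower bound permits arbitrary summaries, scoring rules and MLPs, and it holds on average over random inputs.

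### 1.2 Related work

Sanford, Hsu, and Telgarsky (2024) simulate MPC by using attention to route messages. We adopt their modeling assumptions and their use of pointer doubling and repeated hashing. Their negative results for sparse attention concern fixed masks. Liu et al. (2025) extend the simulation to approximate nearest neighbor attention, in which every token can be found by content.

The closest result to ours is the one-layer lower bound of Ye et al. (2026), which grows linearly with the block size. Ding (2026) separates sparse from full attention using tasks that aggregate many tokens. Eitan et al. (2026) bound multi-hop reasoning in hybrid blocks with sparse memory access. Our task needs a single hop to a single token, so it isolates the cost of summarizing blocks.

Our index is built from the time–memory trade-off of Hellman (1980), in the rainbow form of Oechslin (2003). As in Fiat and Naor (1999), the analysis tracks a collision count. Our addition is to apply the trade-off recursively, so that the index is built in few rounds by linearly many processors.

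Hypercontractivity is a standard tool in lower bounds for near neighbor search (Motwani et al., 2007; Panigrahy et al., 2010). Those cell-probe bounds allow arbitrary preprocessing, but in dimension $O(\log N)$ they rule out at most logarithmically many probes. We use the bounded depth of the preprocessing to handle as many as $N^{\Omega(1/L)}$ opened blocks. Our proof also uses the connection between hard attention and small-depth circuits (Hao et al., 2022), and the slow drift of reversible Markov chains (Davies, 1987; Ball, 1992).

## 2 Preliminaries

Logarithms are base two, and a word has $p=\Theta(\log N)$ bits.

### 2.1 Block-sparse transformers

Positions are divided into consecutive blocks of length $B$, where $B$ divides $N$.

**Definition 2.1 (Block-sparse head).** A head has element-wise query, key and value maps into $\mathbb R^m$. The *summary* of a block is the mean of its key vectors. Each token *selects* the $k$ blocks whose summaries have the largest inner product with its query, breaking ties by index. It then applies softmax attention to the tokens of these blocks and of its own block. In a *causal* head, only earlier blocks can be selected, and later tokens in the token's own block are masked.

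**Definition 2.2 (Block-sparse transformer).** The model has $L$ layers of $H$ heads. After each layer, an MLP maps each token's embedding and head outputs to a new embedding of $m$ words. Let $S_u$ list the summaries of block $u$ over all heads and layers. The *summary size* is the least $w$ such that each $S_u$ takes at most $2^w$ values as the input varies. Thus $w\le LHmp$.

**Modeling assumptions.** Element-wise maps may be arbitrary and may depend on the position. Our lower bounds hold in the following more liberal model.

- A summary is any $mp$-bit function of its block's embeddings.
- A score is any function of the reader's embedding, the block's index and its summary.
- A token's new embedding is any function of the visible part of its own block and of the indices and embeddings of the blocks it selects.

Sliding windows are therefore included, and they add nothing to $w$.

### 2.2 Parallel machines

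In an *MPC protocol* (Karloff et al., 2010), each machine stores $s$ words. In every round it computes locally, then sends at most $s$ words and receives at most $s$ words. The sender chooses each destination.

Block-sparse attention is closer to the owner-write model of Dymond and Ruzzo (2000), in which the receiver chooses. Our *owner-write machine* has a shared random string and processors holding $O(1)$ words each. Processors update their memories arbitrarily between rounds of two kinds.

- In a *read round*, every processor names an address and receives the memory of the processor at that address.
- In a *directory round of size $g$*, processors $1,\dots,g$ each post a key. Every processor names a key and receives the least index at which it was posted. If it was not posted, the answer is arbitrary.

Keys come from a universe of size $N^{O(1)}$.

### 2.3 The recall task

**Definition 2.3 ($\rho$-recall).** Fix $\rho\in(0,1]$ and let $d=\lceil16\rho^{-2}\ln N\rceil$. Token $j\in[N]$ holds an independent uniform *item* $(z_j,v_j)\in\{\pm1\}^d\times\{0,1\}$. A hidden position $x\in[N]$ is drawn uniformly. Token $N+1$, alone in its block, holds a *cue* $y$, obtained by flipping each bit of $z_x$ independently with probability $(1-\rho)/2$. This token must output $v_x$.

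We call the task *exact* when $\rho=1$ and *noisy* otherwise. The following baselines are proved in Appendix A. Part (iii) is the analogue for this task of the bound of Ye et al. (2026).

**Proposition 2.4.** *For one-layer causal models and every $\rho\in(0,1]$:*

*(i) One head with $B=k=1$ solves $\rho$-recall with probability at least $1-1/N$.*

*(ii) For any $B$, so does a model with $H=B$, $k=1$ and $w\le Bd$.*

*(iii) No model succeeds with probability above $\frac12+\frac{2w/B+2}{\log N}+\frac{2kHB}{\sqrt N}$.*

## 3 Relating block-sparse transformers and MPC

### 3.1 Simulation of MPC protocols

We identify machine $i$ with token $i$, whose input and output are that machine's initial and final memories.

**Theorem 3.1.** *Let $B\ge2$ and $s,R\le N$. For every deterministic $R$-round MPC protocol with $N$ machines of memory $s$, there is a distribution over unmasked block-sparse transformers with*
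$$k=1,\qquad L=O(R\log(Bs)),\qquad m,H=O(s\log N)$$
*that, on each input, reproduces the protocol's output with probability at least $1-1/N$.*

In particular, the width does not depend on $B$.

**Theorem 3.1 proof overview.** The first step identifies a layer with a round.

**Lemma 3.2.** *Suppose each token hosts at most $r$ processors, and posting processors sit on the first tokens of distinct blocks. Then one layer with $k=1$ and $m,H=O(r)$ simulates a round. A read round adds nothing to $w$, and a directory round adds $O(\log N)$. The layer can be causal if the processors that post or are read lie in earlier blocks than their readers.*

The main step shows that a small directory is enough to make every key searchable. For an array $\kappa[1..n]$, define its collision count by
$$\chi(\kappa)=\tfrac1n\,\bigl|\{(j,j'):\kappa[j]=\kappa[j']\}\bigr|.$$

**Lemma 3.3.** *Let $\Lambda\ge2$. Given keys $\kappa[1..n]$, a machine with $O(n)$ processors builds an index using $O(\log\Lambda)$ read rounds and at most one directory round, of size at most $n/\Lambda$. A lookup takes $O(1)$ reads and returns either a position holding the requested key or $\bot$.*

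*Suppose the keys are independent of the machine's random string and $\mathbb E\chi(\kappa)\le2$. Then for each $x$, the probability that $\kappa[x]$ occurs only once and its lookup returns $\bot$ is at most $1/4$.*

Hashing the key at one position gives another position, and repeating this gives a chain. Anyone who knows a key on the chain can follow the chain to its end. So one directory entry, leading from the end back to the start, locates all of the chain's keys. Pointer doubling computes chains of length $t$ in $O(\log t)$ rounds. The chain ends form a shorter array of keys, on which we recurse. Appendix B gives the proofs.

**Application: multi-hop retrieval.** Suppose tokens hold distinct keys, and each also holds a link naming another token's key. Then $O(\log N)$ independent copies of the index turn all links into addresses with high probability. After that, pointer doubling needs only read rounds. Every token thus finds its $t$-th successor at depth $O(\log B+\log t)$ and width $O(\log N)$.

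### 3.2 Exact recall with causal masking

The index is built without knowledge of the cue, so it is compatible with causal masking.

**Theorem 3.4.** *For large $N$ and $2\le B\le\sqrt N$, some causal block-sparse transformer with*
$$k=1,\qquad L,m,H=O(\log B),\qquad w=O(\log N)$$
*solves exact recall with probability at least $0.9$.*

## 4 Depth does not compensate for noisy cues

A small amount of noise removes the saving of Theorem 3.4.

**Theorem 4.1.** *Fix $\rho\in(0,1)$ and let $\gamma=\frac{1-\rho^2}{1+\rho^2}$. There is $c>0$ such that, for large $N$, every causal block-sparse transformer with*
$$L\log(kHBmp)\le c\log N$$
*solves $\rho$-recall with probability at most*
$$\frac12+\frac{2w/B+7}{\gamma\log N}.$$
*In particular, success probability $2/3$ requires $w=\Omega(B\log N)$, and hence $LHm=\Omega(B)$.*

Proposition 2.4(ii) matches the bound on $w$. The hypothesis covers every constant depth when $k,H,B,m$ are $N^{o(1)}$. It also covers the model of Theorem 3.4 whenever $\log B=o(\sqrt{\log N})$.

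**Theorem 4.1 proof overview.** Compare the true context with a decoy in which item $x$ has been redrawn. In a shallow model, few blocks differ between the two. The last token behaves identically in both until it selects one of those blocks, so it must discover such a block in a single step.

Noise prevents the cue from predicting that block's address, so the discovery must come from the block's summary. We would like to conclude that the summaries carry $\Omega(\log N)$ bits about a typical key. The obstacle is that the last token interprets summaries using what it has already read. Theorem 3.4 exploits exactly this side information.

To remove it, we repeatedly redraw random items and reject the rare changes that affect much of the computation. The resulting context retains only $O(1)$ bits per item about the original. Using reversibility and the noise in the cue, we show that queries computed on this new context still discover the right block in the original one. An information bound then finishes the proof, which appears in Appendix C.

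## 5 Conclusion and future work

Depth can replace large summaries for exact retrieval. Within the range of Theorem 4.1, it cannot do so for retrieval by similarity, where block summaries must be as large as a token-level index up to a constant factor.

We have not shown that depth $\log B$ is necessary for exact recall, and the constants in our construction are large. The lower bound does not cover depths beyond its stated range. It also does not cover models with an additional dense branch, such as the attention over all compressed blocks used by Yuan et al. (2025). In both cases a single item can affect every block, so a different argument would be needed.

## A Proofs from Section 2

Let $\mu$ be the uniform measure on $\{\pm1\}^d$. We use Fano's inequality in the following form. If $z\sim\mu$ and a random variable $M$ determines a set $\mathcal R$ with $\mu(\mathcal R)\le\beta$, then
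$$\Pr[z\in\mathcal R]\le\frac{I(z;M)+1}{\log(1/\beta)}.\tag{1}$$

In our constructions, the intended token beats all other visible tokens by a score margin of $N^{-O(1)}$. Scaling the query by a polynomial factor then makes softmax return that token's value exactly after rounding.

*Proof of Proposition 2.4.* (i) By Hoeffding's inequality, except with probability $Ne^{-\rho^2d/8}\le1/N$, position $x$ is the only $j$ with $\langle y,z_j\rangle>\rho d/2$.

(ii) In head $h$, the $h$-th token of each block has key $z_j$ and value $(z_j,v_j)$. All other keys and values are zero. On the event from (i), one head returns $(z_x,v_x)$. The MLP recognizes it as the output with the largest inner product with $y$.

(iii) Redraw item $x$ while keeping $y$. The resulting input is independent of $(x,v_x)$. On it, the model succeeds with probability $1/2$ and selects the block of $x$ with probability at most $kHB/N$. The two runs agree unless one of them selects that block.

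In the original run, let $A_u$ be the set of cues that select block $u$. These sets are determined by the summaries, and $\sum_u\mu(A_u)\le kH$. So $x$ lies in a block with $\mu(A_u)>N^{-1/2}$ with probability at most $kHB/\sqrt N$.

The summaries have entropy at most $Nw/B$ and the keys are independent. Hence the summaries and $x$ together carry at most $w/B$ bits about $y$. Applying (1) to the remaining blocks completes the bound. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 3.2

Write $e_q(a)=(\cos(2\pi a/q),\sin(2\pi a/q))$. We use one head for each hosted processor.

*Read round.* The token at offset $o$ of block $u$ has key $(e_N(u),e_N(o))$, and its value is its whole embedding. The second half of the summary is the same for all blocks. The query $(e_N(u^*),e_N(o^*))$ therefore selects block $u^*$ and attends to offset $o^*$. These summaries do not depend on the input.

*Directory round.* Let keys lie in $[U]$ and put $q=3g(U+1)$. If processor $j\le g$ posts $\kappa_j$, its token has key vector $e_q(3g\kappa_j+j)$ and value $j$. All other key vectors are zero. A processor naming $\kappa$ uses the query $e_q(3g\kappa)$.

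Postings of $\kappa$ lie within cyclic distance $g$ of $3g\kappa$ and have positive score. All other postings lie at distance at least $2g$. So the least $j$ that posted $\kappa$ wins both the selection and the attention. All heads share the same summaries, and each takes $N^{O(1)}$ values. ∎

### B.2 Proof of Lemma 3.3

**Levels.** Pad the array with distinct dummy keys to a length $n_0<2n$ that is a power of two, and call it $\kappa_0$. Put
$$b_i=2^{i+7},\qquad n_{i+1}=n_i/b_i.$$
Let $I$ be the first level at which $n_I\le n/\Lambda$ or $n_I<b_I^3$.

At level $i<I$, write $b=b_i$ and $t=b^2$. We build $b^2$ independent tables from $\kappa_i$. Table $a$ uses independent random functions $h_{a,1},\dots,h_{a,t}$ from keys to $[n_i]$. These define maps on positions,
$$f_{a,c}(j)=h_{a,c}(\kappa_i[j]).$$
The table has $n_i/b^3$ chains. Chain $e$ starts at an independent uniform position $j_{e,0}$ and continues by $j_{e,c}=f_{a,c}(j_{e,c-1})$. There are $n_{i+1}$ chains over all tables, and we set
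$$\kappa_{i+1}[e]=(a,j_{e,t}).$$

For all $a$ and $c$, we tabulate the prefix $f_{a,c}\circ\dots\circ f_{a,1}$ and the suffix $f_{a,t}\circ\dots\circ f_{a,c+1}$ on all of $[n_i]$. An entry of a composition of length at most $2^{r+1}$ takes two reads from compositions of length at most $2^r$. So this needs $b^4n_i$ processors and $O(\log b)$ rounds.

**Lookups.** For $i\ge1$, an array $\mathrm{Ans}_i$ stores the result of looking up every possible level-$i$ key. There are $b_{i-1}^2n_{i-1}\le b_i^3n_i$ such keys. If $n_I\le n/\Lambda$, we fill $\mathrm{Ans}_I$ by a directory round. Otherwise, we compare each possible key with all $n_I<b_I^3$ entries in parallel.

To look up $y$ at level $i<I$, do the following for each of the $b^4$ pairs $(a,c)$.

1. Read $j^*=(f_{a,t}\circ\dots\circ f_{a,c+1})(h_{a,c}(y))$.
2. Read $e=\mathrm{Ans}_{i+1}[(a,j^*)]$.
3. If $e$ names a chain, read $j=j_{e,c-1}$ and check whether $\kappa_i[j]=y$.

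Return a position that passes the check, or $\bot$ if there is none. The candidates are combined along a binary tree in $O(\log b)$ rounds. In this way we fill $\mathrm{Ans}_{I-1},\dots,\mathrm{Ans}_1$ in turn. A level-0 lookup then takes $O(1)$ reads. If $I=0$, the array has constant length and is read directly.

**Resources.** The number of processors is
$$O\Bigl(\sum_i b_i^7n_i\Bigr)=O\Bigl(n\sum_i\frac{b_i^7}{b_0\cdots b_{i-1}}\Bigr)=O(n).$$
The number of rounds is $O(\sum_{i\le I}\log b_i)$. For $I\ge2$ we have $b_0\cdots b_{I-2}=n_0/n_{I-1}<2\Lambda$ and $b_I=4b_{I-2}$. So there are $O(\log\Lambda)$ rounds.

**Collisions.** Fix $\kappa_i$ and let $\chi_i=\chi(\kappa_i)$. Two chains in one table *meet* if their positions hold equal keys at some common step $c\in\{0,\dots,t\}$. Chains with equal endpoints meet.

The positions of a chain $e$ are independent and uniform. Given them, another chain takes independent uniform steps until it meets $e$. The conditional probability of meeting is therefore at most $\sum_c\operatorname{mult}(j_{e,c})/n_i$, where $\operatorname{mult}(j)$ counts the occurrences of $\kappa_i[j]$. The expected number of chains that meet $e$ is thus at most
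$$\frac{n_i}{b^3}\cdot\frac{(t+1)\chi_i}{n_i}\le\frac{2\chi_i}{b}.\tag{2}$$
The same bound holds conditionally on $j_{e,c}=x$ whenever $\operatorname{mult}(x)=1$. By (2), $\mathbb E\chi_{i+1}\le1+2\mathbb E\chi_i/b$. Hence $\mathbb E\chi_i\le2$ at every level.

**Coverage.** Suppose $\operatorname{mult}(x)=1$ and $\chi_i\le b/4$. In one table, for $0\le c<t$, let $\mathcal E_{e,c}$ be the event that $j_{e,c}=x$ and $e$ meets no other chain. There are $n_i/b$ such events, and by (2) each has probability at least $1/(2n_i)$.

Two of these events with the same $c$ are disjoint. Two with different $c$ have joint probability at most $1/n_i^2$, since the later step uses a fresh hash function. By inclusion–exclusion, one of them occurs with probability at least
$$\frac1{2b}-\frac1{2b^2}\ge\frac1{4b}.$$
So all $b^2$ tables fail with probability at most $e^{-b/4}\le4/b$.

**Success.** Start from $x_0=x$, whose key is unique. Given $x_i$, let $x_{i+1}$ be the first chain for which one of these events occurs. Its key is unique in $\kappa_{i+1}$. Since $\Pr[\chi_i>b_i/4]\le8/b_i$, this sequence breaks off with probability at most $\sum_i12/b_i<1/4$.

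Suppose it does not break off. Then $\mathrm{Ans}_I[\kappa_I[x_I]]=x_I$. If chain $x_{i+1}$ of table $a$ visits $x_i$ at step $c$, the pair $(a,c+1)$ in the lookup of $\kappa_i[x_i]$ finds that chain and returns $x_i$. Downward induction shows that the lookup of $\kappa[x]$ returns $x$. ∎

### B.3 Proof of Theorem 3.1

In each round, give every machine $s$ slots for outgoing words. An occupied slot gets the key (destination, port), with an independent uniform port in $[4s]$. Empty slots get distinct dummy keys. At most $s$ words share a destination, so $\mathbb E\chi\le5/4$, and each key is unique with probability at least $3/4$.

Apply Lemma 3.3 with $n=Ns$ and $\Lambda=Bs$. The directory has at most one entry per block. Each machine looks up its $4s$ possible keys and reads the slots found. A slot's address identifies the sender and the word's place in its message.

Each word arrives with probability at least $1/2$, and no wrong word arrives. Run $\lceil4\log N\rceil$ independent copies in parallel and take a union bound over the at most $NsR\le N^3$ words. Each token hosts $O(s\log N)$ processors, so Lemma 3.2, applied to each copy, gives the transformer. ∎

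### B.4 Proof of Theorem 3.4

Let $\Lambda=CB^2$, and let $R=O(\log\Lambda)$ be the round bound of Lemma 3.3. Choose the constant $C$ so that $40(R+1)\le CB$ for all $B\ge2$. For large $N$,
$$g:=\Bigl\lfloor\frac{N}{20B(R+1)}\Bigr\rfloor\ge\frac N\Lambda.$$
Divide the last $(R+1)g$ blocks of the context into segments $0,\dots,R$ of $g$ blocks each. We index the keys that precede these segments.

Segment $r$ holds the memories of all processors after round $r$, with $O(R)$ processors per token. Segment 0 reads the keys. Segment $r\ge1$ uses one layer to copy the memories from segment $r-1$, and a second layer to perform round $r$ against that segment. The cue token performs its lookup in segment $R$ and then reads the value at the position returned. Every read goes to an earlier block, so Lemma 3.2 applies causally.

Run three independent copies. Position $x$ lies in the segments with probability at most $1/20$, and two keys coincide with probability at most $1/N$. Otherwise all copies fail with probability at most $4^{-3}$. The total is below $0.1$, and some fixed random string does at least as well. There are at most three directory rounds, so $w=O(\log N)$. ∎

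## C Proofs from Section 4

Put $D=\lfloor N^{\gamma/52}\rfloor$ and $\Gamma=kHBmp$. Choose $c$ so small that each quantity of the form $\Gamma^{O(L)}$ below is at most $D$.

Let $T_\rho f(z)$ be the mean of $f$ over noisy copies of $z$. The hypercontractive inequality $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ (O'Donnell, 2014, Chapter 9) gives
$$\|T_\rho f\|_2^2\le(\mathbb Ef)^{1+\gamma}\qquad\text{for }f:\{\pm1\}^d\to[0,1].\tag{3}$$

A *context* $Z$ is a list of $N$ items. A *planting* $\pi=(x,z,v)$ produces the context $Z^\pi$, in which item $x$ is replaced by $(z,v)$. A *random move* is a pair $(Z,Z^\pi)$ with $Z$ and $\pi$ independent and uniform. Its two members are exchangeable.

The *history* of a block lists its embeddings at all layers. By causality it does not depend on the cue, and it determines $S_u$. Let $C(Z,Z')$ be the set of blocks whose histories differ between $Z$ and $Z'$.

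### C.1 Most moves change little

Define $\sigma(Z)=N\max_u\Pr_\pi[u\in C(Z,Z^\pi)]$, and call $Z$ *calm* if $\sigma(Z)\le D$.

**Lemma C.1.** *A uniform context is calm with probability at least $1-N^{-2}$. Hence $\mathbb E\sigma\le2D$.*

*Proof.* We use the following consequence of the switching lemma (Håstad, 1986; O'Donnell, 2014, Section 4.5). Take an AND/OR circuit of depth $\Delta$ and size $S$, and let $\ell=\log(2S/\epsilon)$. For some $\delta\ge O(\ell)^{-\Delta}$, a random restriction that leaves each variable free with probability $\delta$ yields decision-tree depth at most $\ell$, except with probability $\epsilon$.

If an input has at least $4\ell/\delta$ sensitive coordinates, more than $\ell$ of them stay free with probability at least $1/2$. So such inputs have measure at most $2\epsilon$.

Draw two independent candidate items for each position, and let uniform bits $\xi\in\{0,1\}^N$ choose between them. The chosen context $Z$ and the unchosen context $\bar Z$ are independent. For fixed candidates, every history bit is computed from $\xi$ by a circuit of depth $O(L)$ and size $2^{O(\Gamma)}$, because in each layer:

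- A comparison of two scores depends on at most $3Bmp$ bits.
- Each of the at most $N^k$ possible ranked selections is an AND of comparisons.
- A bit of a selected block's index or embeddings is an OR over those selections.
- A new embedding depends on $O(\Gamma)$ bits.

Take $\epsilon=N^{-8}$ and a union bound over the at most $N^2$ history bits. Except on an event $\mathcal F$ of probability at most $2N^{-6}$, each block's history is changed by at most $\Gamma^{O(L)}$ of the $N$ single substitutions from $\bar Z$. Averaging over $\bar Z$ gives
$$\sigma(Z)\le\Gamma^{O(L)}+N\Pr[\mathcal F\mid Z].$$
By Markov's inequality, the last term exceeds 1 with probability at most $2N^{-5}$. Finally, $\sigma\le N$ always, which gives the bound on the mean. ∎

The *footprint* $W_\pi(Z)$ is the set of pairs $(u,S_u(Z^\pi))$, where $u$ ranges over the $D^2$ smallest elements of $C(Z,Z^\pi)$, or over all of them if there are fewer. Let
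$$f_{Z,Z'}(z)=\Pr_{x,v}\bigl[W_{(x,z,v)}(Z)\ne W_{(x,z,v)}(Z')\bigr].$$
A pair $Z,Z'$ differing in at most one item is *mild* if both are calm, $|C(Z,Z')|\le D^2$, and $\mathbb Ef_{Z,Z'}\le D^4/N$. This condition is symmetric.

**Lemma C.2.** *A random move $(Z,Z')$ is mild with probability $1-O(1/D)$.*

*Proof.* Lemma C.1 handles calmness and gives $\mathbb E|C(Z,Z')|\le2D$.

Take an independent planting $\pi$ and suppose $W_\pi(Z)\ne W_\pi(Z')$. We claim that some block listed in one of these footprints lies in $C(Z,Z')\cup C(Z^\pi,Z'^\pi)$. If the footprints list the same blocks, a listed summary differs. Otherwise, the smallest block listed in just one of them belongs to exactly one of $C(Z,Z^\pi)$ and $C(Z',Z'^\pi)$. The claim follows in both cases.

By exchangeability, the footprints therefore differ with probability at most
$$2D^2\,\mathbb E[\sigma(Z)+\sigma(Z^\pi)]/N\le8D^3/N.$$
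Markov's inequality gives the remaining two conditions. ∎

### C.2 A chain that forgets the context

Give each position a rate-one Poisson clock. When it rings, propose a uniform new item there, and accept it if the move is mild. This chain $Z(t)$ has a symmetric generator $Q$, and we start it from the uniform distribution. Write $P_t$ for its transition kernel.

**Lemma C.3.** *There is $t\in[D,2D]$ such that $I(Z(0);Z(t))\le2N$ and, for a random move $(Z,Z')$,*
$$\mathbb E\,\|P_t(Z,\cdot)-P_t(Z',\cdot)\|_{\rm TV}=O(D^{-1/2}).$$

*Proof.* Let $\mathcal P$ record all rings and proposals up to time $D$. It is independent of $Z(0)$. Given the rings, each update preserves the uniform distribution. By Lemma C.2, a random position of $Z(D)$ therefore holds its latest proposal except with probability $e^{-D}+O(1/D)$. Describing each position by a flag and, when needed, its item gives
$$I(Z(0);Z(D))\le H(Z(D)\mid\mathcal P)\le N\bigl(1+O(d/D)\bigr)\le2N.$$

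Differentiating the mutual information and using the symmetry of $Q$ gives
$$-\frac{d}{dt}I(Z(0);Z(t))=N\,\mathbb E\bigl[\mathbf 1_{\rm mild}\,\mathrm{KL}(P_t(Z,\cdot)\,\|\,P_t(Z',\cdot))\bigr].$$
So the information is nonincreasing, and the expectation on the right is at most $2/D$ for some $t\in[D,2D]$. Pinsker's inequality and Lemma C.2 finish the proof. ∎

Fix this $t$. For a real function $g$ of the context, let $[g]$ be the sum of its squared jumps during $[0,t]$. The next bound follows the method of Davies (1987).

**Lemma C.4.** *For all $a,b>0$,*
$$\Pr\bigl[\,|g(Z(t))-g(Z(0))|\ge a\text{ and }[g]\le b\,\bigr]\le2e^{-a^2/(2b)}.$$

*Proof.* Form $Q_\lambda$ by multiplying each off-diagonal entry $Q(Z,Z')$ by $e^{\lambda\Delta-\lambda^2\Delta^2/2}$, where $\Delta=g(Z')-g(Z)$. Summing over trajectories gives
$$\mathbb E\exp\Bigl(\lambda\bigl(g(Z(t))-g(Z(0))\bigr)-\tfrac{\lambda^2}2[g]\Bigr)=\langle\mathbf 1,e^{tQ_\lambda}\mathbf 1\rangle,$$
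where the inner product is taken under the uniform distribution.

The symmetric part of $Q_\lambda$ has the same diagonal as $Q$. Its off-diagonal entries are $Q(Z,Z')\cosh(\lambda\Delta)e^{-\lambda^2\Delta^2/2}$, which lie in $[0,Q(Z,Z')]$. By diagonal dominance it is negative semidefinite. Hence $e^{tQ_\lambda}$ is a contraction, and the expectation is at most 1. Apply Markov's inequality with $\lambda=\pm a/b$. ∎

### C.3 What the chain preserves

A *test* $\tau$ specifies an embedding of the last token before each layer. For every head of every layer, it also specifies a *cutoff*, consisting of a block index and a summary. A pair $(u,S)$ *passes* $\tau$ if some head, using the specified embedding, ranks it at or above that head's cutoff. A footprint passes if one of its pairs does. There are at most $2^{O(LHmp)}\le2^D$ tests.

Running the model on context $Z$ and cue $y$ defines a test $\tau(Z,y)$, whose cutoffs are the $k$-th ranked blocks. The pairs $(u,S_u(Z))$ that pass it are exactly those of the selected blocks. There are at most $kHL\le D$ of them. Define
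$$G_{y,\tau}(Z)=\Pr\bigl[W_{(x,z,v)}(Z)\text{ passes }\tau\bigr],$$
where $x$ and $v$ are uniform and $z$ is a noisy copy of $y$.

**Lemma C.5.** *Each of the following holds with probability $1-O(1/D)$.*

*(a) For an independent uniform $y$, every test $\tau$ satisfies $|G_{y,\tau}(Z(t))-G_{y,\tau}(Z(0))|\le1/D$.*

*(b) Every test passed by at most $D$ blocks of $Z(t)$ is passed by fewer than $D^8$ blocks of $Z(0)$.*

*Proof.* (a) A jump from $Z$ to $Z'$ changes $G_{y,\tau}$ by at most $T_\rho f_{Z,Z'}(y)$, for every $\tau$. Let $V$ be the sum of the squares of these bounds along the trajectory. Every jump is mild, and at most $2DN$ jumps are expected. So (3) gives
$$\mathbb EV\le2DN(D^4/N)^{1+\gamma}\le2D^9N^{-\gamma}.$$
Thus $V\le D^{-4}$ except with probability $O(1/D)$. Apply Lemma C.4 with $a=1/D$ and $b=D^{-4}$. The union bound over tests costs $2^{D+1}e^{-D^2/2}$.

(b) Let $g_\tau(Z)$ be the number of blocks passing $\tau$, capped at $D^8$. It can decrease only if one of the first $g_\tau(Z)$ passing blocks changes its history. Jumps occur only from calm contexts, so decreases occur at rate at most $D^9$. Their number is dominated by a Poisson variable of mean $2D^{10}$. It exceeds $12D^{10}$ with probability at most $2^{-12D^{10}}$.

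Each jump changes $g_\tau$ by at most $D^2$. Outside the exceptional event, the total decrease is therefore at most $12D^{12}$, and the total increase is at most $12D^{12}+D^8$. So $[g_\tau]\le25D^{14}$. Lemma C.4 then bounds the probability of a net change of at least $D^8/2$ by $2e^{-D^2/200}$. Take a union bound over tests. ∎

### C.4 Proof of Theorem 4.1

Draw a uniform decoy context $Z'$, a uniform planting $\pi=(x,z,v)$, and a noisy copy $y$ of $z$. Let $Z=Z'^\pi$. Then $(Z,y)$ is an instance of $\rho$-recall with answer $v$. Write $C=C(Z',Z)$ and $W=W_\pi(Z')$.

The output on $(Z',y)$ is independent of $v$. So the advantage over $1/2$ is at most the probability that the two runs give different outputs.

**Step 1: The first difference.** Suppose that the last token selects no block of $C$ in the decoy run, and that no pair $(u,S_u(Z))$ with $u\in C$ passes $\tau(Z',y)$. By induction over layers, the last token then selects the same blocks, with the same embeddings, in both runs. The outputs agree.

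To bound the chance that the first supposition fails, fix a calm $Z'$. Let $\phi_u(z)=\Pr_{x,v}[u\in C]$, so that $\mathbb E\phi_u\le D/N$. Let $E_u$ be the set of cues that select $u$ on $Z'$, so that $\sum_u\mu(E_u)\le D$. By Cauchy–Schwarz and (3), the chance is at most
$$\sum_u\langle T_\rho\phi_u,\mathbf 1_{E_u}\rangle\le\sqrt{N(D/N)^{1+\gamma}\cdot D}\le\frac1D.$$
Also $|C|\le D^2$ except with probability $O(1/D)$. Therefore
$$\text{advantage}\le\Pr[W\text{ passes }\tau(Z',y)]+O(1/D).\tag{4}$$

**Step 2: Computing the test on another context.** Draw $\tilde Z\sim P_t(Z',\cdot)$. The cue is uniform and independent of $(Z',\tilde Z)$. By stationarity and Lemma C.5(a),
$$
\begin{aligned}
\Pr[W\text{ passes }\tau(Z',y)]
&=\mathbb E\,G_{y,\tau(Z',y)}(Z')
=\mathbb E\,G_{y,\tau(\tilde Z,y)}(\tilde Z)\\
&\le\mathbb E\,G_{y,\tau(\tilde Z,y)}(Z')+O(1/D)\\
&=\Pr[W\text{ passes }\tau(\tilde Z,y)]+O(1/D).
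\end{aligned}
$$
By Lemma C.3, drawing $\tilde Z$ from $P_t(Z,\cdot)$ instead changes this probability by $O(D^{-1/2})$. We make that change. Now $(Z,\tilde Z)$ is distributed as $(Z(0),Z(t))$. The position $x$ and the decoy item at $x$ are uniform and independent of this pair.

**Step 3: Passing confines the key.** Let $M=(\tilde Z,(S_u(Z))_u)$. It determines the sets
$$A_u=\{y':(u,S_u(Z))\text{ passes }\tau(\tilde Z,y')\}.$$
The footprint passes exactly when $y\in A_u$ for one of its blocks. Call $u$ *popular* if $\mu(A_u)>D^{10}/N$.

By Lemma C.5(b), $\sum_u\mu(A_u)\le D^8$ except with probability $O(1/D)$. In that case there are at most $N/D^2$ popular blocks. If $Z$ is also calm, then given $(Z,\tilde Z)$, the set $C$ contains a popular block with probability at most $1/D$.

For the other blocks, define
$$\mathcal R=\{z':T_\rho\mathbf 1_{A_u}(z')\ge D^{-3}\text{ for some unpopular }u\}.$$
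This set is determined by $M$. By (3) and Markov's inequality,
$$\mu(\mathcal R)\le N\cdot D^6(D^{10}/N)^{1+\gamma}\le D^{26}N^{-\gamma}\le N^{-\gamma/2}.$$

Condition on everything except the noise in $y$. This fixes $W$, which lists at most $D^2$ blocks. If $z\notin\mathcal R$, an unpopular block of $W$ passes with probability at most $D^2\cdot D^{-3}$. Together with (4) and Step 2, this gives
$$\text{advantage}\le\Pr[z\in\mathcal R]+O(D^{-1/2}).\tag{5}$$

**Step 4: Counting information.** By Lemma C.3 and the definition of $w$,
$$I(Z;M)\le2N+Nw/B.$$
The keys of $Z$ are independent, $z$ is the key at position $x$, and $x$ is independent of $(Z,M)$. Hence $I(z;M)\le2+w/B$. Applying (1) in (5) yields
$$\text{advantage}\le\frac{2(w/B+3)}{\gamma\log N}+O(D^{-1/2})\le\frac{2w/B+7}{\gamma\log N}$$
for large $N$. ∎
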